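\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ps}{p_{\sigma^2}}
\newcommand{\cls}{c_{LS}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Log-Sobolev Inequalities under the Manifold Hypothesis:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin sampling from a Gaussian smoothing of a data distribution converges at
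a rate set by a log-Sobolev constant. For data on a compact submanifold, Block,
Mroueh, Rakhlin and Ross stated a bound on this constant that is free of the
ambient dimension. As printed, their theorem is false: it omits the diameter,
and flat tori are counterexamples. We prove the theorem with the diameter
restored. In intrinsic dimension $n$, with Ricci curvature at least $-K$,
diameter at most $D$, score bounded by $B$ and noise level $\sigma$, the
constant is at most
\[
2\sigma^2+2^{n+3}D^2\exp\Big(\tfrac D2\big(\sqrt{K(n-1)}+B\big)\Big),
\]
and the coefficient $\frac12$ is optimal. The proof on the manifold takes about
a page. It bounds the entropy integrand pointwise, using only Bishop's volume
comparison, the Cauchy--Schwarz inequality and Taylor's formula.
\end{abstract}

\section{Introduction}

Score-based generative models produce images by running Langevin dynamics on a
noised version of the data distribution \cite{SE}. The dynamics take place in
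pixel space and the target is far from log-concave, so general mixing estimates
say little. Block, Mroueh, Rakhlin and Ross \cite{BMRR} proposed that the
relevant geometry is that of a low-dimensional manifold carrying the data. Their
main theorem bounds the log-Sobolev constant of the noised distribution in terms
of the dimension and curvature of this manifold and the regularity of the
density.

Their argument has two parts. The first quotes an estimate of Wang \cite{WangA}
to get a bound that involves the diameter. The second removes the diameter by
bounding it in terms of curvature. The second part is incorrect, and
\emph{the printed theorem is false}, so we cannot prove it as stated. We give
counterexamples and then prove the theorem with the diameter kept as a
parameter. This covers every distribution considered in \cite{BMRR}, and it
recovers the bound from the first part of their argument.

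There are several established routes to a log-Sobolev inequality under curvature
and diameter bounds. Saloff-Coste \cite{SC94} and Wang \cite{WangA,WangB} work
with estimates for the heat semigroup. Brannan, Gao and Junge \cite{BGJ} combine
control of the Fisher information along the heat flow with a mixing time, which
they obtain from a spectral gap and heat kernel bounds. Another route proves a
defective inequality, for instance from the HWI inequality \cite{OV}, and
removes the defect using a separate spectral gap estimate and Rothaus's lemma
\cite{Rothaus}; see \cite{Capel} for a recent use. Needle decompositions give
nearly optimal constants \cite{Calderon,Milman}, at the price of the structure
theory of $L^1$ optimal transport.

Our proof of the main bound needs no heat flow, maximum principle, optimal
transport or prior spectral gap estimate. We average a function $h$ over the
points lying a fraction $t$ of the way from $x$ to a random point of the
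manifold. Volume comparison bounds this average from above, so $h(x)$ can be
large only if $h$ falls quickly along geodesics leaving $x$. Taylor's formula
turns this observation into the log-Sobolev inequality.

The ingredients have a history. The volume estimate is a form of the measure
contraction property of Ohta and Sturm \cite{Ohta,Sturm}. Treating each half of
a geodesic from its farther endpoint is the device behind the segment inequality
of Cheeger and Colding \cite{CC}. Matching the scale of an average to a level of
the function comes from the pseudo-Poincar\'e approach to Sobolev inequalities
\cite{BCLS,SC02,Ledoux}, which is the closest earlier method. That approach
reaches a log-Sobolev inequality through a weak-type estimate, truncation, a
Sobolev inequality, Jensen's inequality and removal of the defect. We replace
this chain by one pointwise inequality, \eqref{eq:pointwise} below, which we
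have not seen elsewhere.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the
counterexample and the corrected theorem and compares them with \cite{BMRR}.
The proofs are in the appendices. The corrected theorem is proved in
Appendix~\ref{app:main}, and nothing in Appendix~\ref{app:misc} is needed
for it.

\section{Setup and Preliminaries}\label{sec:setup}

For a probability measure $\nu$ on $\R^d$ or on a Riemannian manifold, write
\[
\ent_\nu(f)=\int f\log f\,d\nu-\Big(\int f\,d\nu\Big)\log\int f\,d\nu,
\qquad
\cE_\nu(h)=\int|\nabla h|^2\,d\nu .
\]
On a manifold, gradients and distances are the intrinsic ones.

\begin{definition}
The log-Sobolev constant $\cls(\nu)$ is the least $c$ such that
$\ent_\nu(h^2)\le c\,\cE_\nu(h)$ for all smooth bounded $h$ with bounded
gradient. The spectral gap $\lambda^*(\nu)$ is the largest $\lambda$ such that
$\lambda\var_\nu(h)\le\cE_\nu(h)$ for all such $h$.
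\end{definition}

Given a distribution $p$ on $\R^d$, let $\ps$ be the law of $X+\sigma\xi$, where
$X\sim p$ and $\xi\sim\mathcal N(0,I_d)$ are independent. The law $\nu_t$ of the
Langevin diffusion $dX_t=\nabla\log\ps(X_t)\,dt+\sqrt2\,dB_t$ satisfies
\[
\mathrm{KL}(\nu_t\,\|\,\ps)\le e^{-4t/\cls(\ps)}\,\mathrm{KL}(\nu_0\,\|\,\ps);
\]
see \cite[Chapter 5]{BGL}. An upper bound on $\cls(\ps)$ is therefore a mixing
estimate.

\section{The Manifold Hypothesis}\label{sec:main}

We write $n$ for the intrinsic dimension, which is called $d'$ in \cite{BMRR}.

\begin{assumption}\label{as}
$(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension
$n\ge1$, isometrically embedded in $\R^d$, with $\ric\succeq-Kg$ for some
$K\ge0$. The probability measure $p$ has a positive $C^1$ density with respect
to volume, also denoted $p$, and $|\nabla\log p|\le B$.
\end{assumption}

Throughout, $D$ is any upper bound for $\diam M$, and
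\[
a=\sqrt{K(n-1)}.
\]
In \cite{BMRR} it is also assumed that $M$ lies in a ball of radius $\rho$ and
that the score $\nabla\log p$ is $L$-Lipschitz. Our upper bounds use neither
condition. The statements there involve one more quantity.

\begin{definition}[\cite{BMRR}]
Let $\ric_-$ be the lowest eigenvalue of $\ric$. Then $\kappa$ is the supremum of
the volume averages of $(n-1-\ric_-)_+$ over metric balls of radius
$\sqrt{(n-1)/K}\,\log2$.
\end{definition}

The main theorem of \cite{BMRR} and its variant for uniform distributions
(Theorems 2 and 3 there) assert that
\begin{align}
\cls(\ps)&=\widetilde O\big(\sigma^2+n^2K\log\kappa\;e^{LB^2n^2\log^2\kappa}\big)
&&\text{if }K>1/n,\label{eq:claim1}\\
\cls(\ps)&=O\big(\sigma^2+K^4n^2\kappa^{20K^2n}\big)
&&\text{if $p$ is uniform and }K,\kappa>1,\label{eq:claim2}
\end{align}
where $\widetilde O$ hides factors logarithmic in $n$ and $K$. Both fail after
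taking a product with a long circle.

\begin{proposition}\label{prop:false}
Let $(M_0,p_0)$ satisfy Assumption~\ref{as} in dimension $n-1\ge1$, with $K>0$
and an $L$-Lipschitz score. Let $M$ be the product of a round circle of radius
$r$ with $M_0$, and let $p$ be the product of the uniform measure with $p_0$.
Then $(M,p)$ satisfies the same hypotheses with the same $K,B,L$, and
\[
n-1\le\kappa\le n-1+K,\qquad \cls(\ps)\ge r^2+2\sigma^2 .
\]
There is also an isometric embedding of $M$, in a ball whose radius does not
depend on $r$, for which $\liminf_{\sigma\to0}\cls(\ps)\ge2r^2$.
\end{proposition}

For example, take the uniform measure on a flat $3$-torus $M_0$, with $K=2$ and
$L=B=1$. Then $n=4$ and $\kappa=3$ for every $r$. The right sides of
\eqref{eq:claim1} and \eqref{eq:claim2} stay fixed as $r\to\infty$, while the
left side diverges. By the last sentence of the proposition, letting the implied
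constants depend on $\rho$ does not help.

To identify the statement that should be proved, recall how \eqref{eq:claim1} is
derived in \cite[Appendix C]{BMRR}. Wang's estimate is used to obtain
\begin{equation}\label{eq:W}
\cls(\ps)\le2\sigma^2+W,\qquad
W=2(n+1)D^2e^{4+(n+1)D^2(2K+2L+B^2)} .
\end{equation}
Then $D$ is eliminated by Proposition 3 of that paper, which claims for $K>1$
that
\begin{equation}\label{eq:diam}
\diam M\le\max\{D_\kappa,2\pi\},\qquad
D_\kappa=8a\Big(5+\log\frac{1024\kappa}{a}\Big).
\end{equation}
The same tori refute \eqref{eq:diam}. Its proof applies a criterion of Sprouse
\cite{Sprouse} with a fixed averaging radius $R$ and a large parameter $\delta$.
The argument behind that criterion needs balls of radius $\delta/4$ to fit
inside a ball of radius $R$; see the restriction $\delta<(R-\pi)/2$ in the proof
of \cite[Lemma 3.1]{HL}. What survives is \eqref{eq:W}, a bound in terms of
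intrinsic quantities that include the diameter. Our main result is of this form.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, for every $\sigma>0$,
\[
\cls(\ps)\le2\sigma^2+\cls(p)
\qquad\text{and}\qquad
\cls(p)\le2^{n+3}D^2e^{(a+B)D/2}.
\]
\end{theorem}

The ambient dimension does not appear, and the exponent is linear in $D$ where
that of \eqref{eq:W} is quadratic. The precise comparison is as follows.

\begin{corollary}\label{cor:W}
Under Assumption~\ref{as}, and even with $L$ replaced by $0$ in the definition
of $W$:
\begin{enumerate}
\item[(i)] if $KD^2\ge1$, then $\cls(\ps)\le2\sigma^2+W$;
\item[(ii)] if $KD^2<1$, then $\cls(\ps)\le2\sigma^2+W\log(2n+1)$.
\end{enumerate}
\end{corollary}

Part (i) is a numerical consequence of Theorem~\ref{thm:main}. It includes the
range $K>1$, $D\ge2\pi$ in which \eqref{eq:W} is combined with \eqref{eq:diam}.
Part (ii) covers the remaining range by a short additional argument, and it loses
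only a logarithm of the kind that \eqref{eq:claim1} suppresses.

The exponential rate in Theorem~\ref{thm:main} cannot be lowered.

\begin{proposition}\label{prop:sharp}
For each $\eta\in(0,\frac12)$ there are $c_\eta,C_\eta>0$ with the following
property. For all $n\ge2$, $K\ge C_\eta(n-1)$ and $B\ge0$, some $(M,p)$
satisfying Assumption~\ref{as} has $\diam M\le1+\eta$,
$n-1\le\kappa\le n-1+K$, and
\[
\liminf_{\sigma\to0}\cls(\ps)\ge c_\eta\,e^{(1/2-\eta)(a+B)} .
\]
\end{proposition}

It follows that \eqref{eq:claim1} cannot be rescued by assuming \eqref{eq:diam}.
The uniform examples of Proposition~\ref{prop:sharp} satisfy \eqref{eq:diam}, and
for fixed $n$ their constants grow exponentially in $\sqrt K$. For fixed $n,L,B$,
the bound \eqref{eq:claim1} allows only $e^{O(\log^2K)}$. The situation for
\eqref{eq:claim2} is better.

\begin{theorem}\label{thm:uniform}
Under Assumption~\ref{as}, let $p$ be uniform, $n\ge2$ and $K,\kappa>1$. Suppose
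that $\diam M\le D_\kappa$, or that $\diam M\le2\pi$ and $\kappa\ge2$. Then, for
an absolute constant $C$,
\[
\cls(\ps)\le2\sigma^2+C\kappa^{8K(n-1)} .
\]
In particular, \eqref{eq:claim2} holds.
\end{theorem}

One case of \eqref{eq:diam} is left out, namely $1<\kappa<2$ with
$D_\kappa<\diam M\le2\pi$. We do not claim \eqref{eq:claim2} there. The estimates
quoted in \cite{BMRR} do not give it either, since they leave a factor $e^{\pi a}$
that is not absorbed as $\kappa\downarrow1$.

\section{Discussion}

The qualitative conclusion of \cite{BMRR} stands: the log-Sobolev constant of the
noised distribution is controlled by intrinsic geometry, uniformly in the ambient
dimension. Curvature information must, however, be supplemented by a measure of
size. Once the diameter is given, volume comparison suffices.

The price of the short argument is the factor $2^n$. For uniform $p$, the results
of \cite{WangB,Chen} quoted in \cite{BMRR} give the same exponential $e^{aD/2}$
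with a prefactor polynomial in $K$ and $D$. If a spectral gap estimate is taken
as an input, as it is there, our argument also gives a polynomial prefactor; see
Lemma~\ref{lem:gap}.

\appendix

\section{Prerequisite Riemannian Geometry}

Theorem~\ref{thm:main} uses two textbook facts \cite[Chapter III]{Chavel}.

The first is the description of polar coordinates. Fix $x\in M$. For a unit vector
$\theta\in T_xM$, let $c(\theta)\le D$ be the distance to the cut point in the
direction $\theta$. The map $(r,\theta)\mapsto\exp_x(r\theta)$ is a
diffeomorphism from $\{0<r<c(\theta)\}$ onto an open set of full volume, and the
volume element is $J(r,\theta)\,dr\,d\theta$ with $J>0$. Each point
$y=\exp_x(r\theta)$ of this set is joined to $x$ by a unique minimizing geodesic
\[
\gamma_{xy}(t)=\exp_x(tr\theta),\qquad 0\le t\le1 .
\]
It has speed at most $D$, depends smoothly on $(x,y)$ on the open set of such
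pairs, and satisfies $\gamma_{xy}(t)=\gamma_{yx}(1-t)$.

The second is Bishop's comparison: if $\ric\succeq-Kg$, then for $0<r<c(\theta)$,
\begin{equation}\label{eq:bishop}
\partial_r\log J(r,\theta)\le a\coth\frac{ar}{n-1}\le\frac{n-1}{r}+a .
\end{equation}
The middle term is read as $(n-1)/r$ when $a=0$. The last inequality is
$\coth z\le1/z+1$.

\section{The log-Sobolev Inequality}

To prove a log-Sobolev inequality it suffices to treat $h$ with $\inf h>0$:
replace $h$ by $\sqrt{h^2+\varepsilon}$ and let $\varepsilon\to0$. Minimizing in
$c$ shows that
\begin{equation}\label{eq:var}
\ent_\nu(f)=\min_{c>0}\int\Big(f\log\frac fc-f+c\Big)d\nu ,
\end{equation}
and the integrand is nonnegative. Gross's theorem \cite{Gross} states that
$\cls(\mathcal N(x,\sigma^2I_d))\le2\sigma^2$.

For the lower bounds, apply the log-Sobolev inequality to $1+\varepsilon h$ and
expand to second order in $\varepsilon$. This gives
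\begin{equation}\label{eq:poincare}
2\var_\nu(h)\le\cls(\nu)\,\cE_\nu(h).
\end{equation}
A smooth nonconstant $h$ on $M$ extends to a compactly supported smooth function
on $\R^d$ that is constant in the normal directions near $M$. Its Euclidean and
intrinsic gradients agree on $M$. Since $\ps\to p$ weakly, \eqref{eq:poincare}
yields
\begin{equation}\label{eq:test}
\liminf_{\sigma\to0}\cls(\ps)\ge2\var_p(h)/\cE_p(h).
\end{equation}

\section{Proofs from Section 3}\label{app:main}

Set
\[
\beta=(a+B)D,\qquad N=n+\beta\ge1,\qquad
\Lambda(t)=t^{-n}e^{\beta(1-t)}\quad(0<t\le1).
\]
Since $e^{1-t}\le1/t$ and $-\Lambda'/\Lambda=n/t+\beta\ge N$, we have
\begin{equation}\label{eq:Lambda}
\Lambda(t)\le t^{-N},\qquad \int_{1/2}^1\Lambda(t)\,dt\le\frac{\Lambda(1/2)}N .
\end{equation}

\begin{lemma}\label{lem:contract}
For all $x\in M$, $t\in(0,1]$ and continuous $F\ge0$,
\[
\int F(\gamma_{xy}(t))\,dp(y)\le\Lambda(t)\int F\,dp .
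\]
\end{lemma}

\begin{proof}
Fix $\theta$ and put $w(r)=p(\exp_x(r\theta))J(r,\theta)$. By \eqref{eq:bishop},
$(\log w)'\le(n-1)/r+a+B$. Integrating from $tr$ to $r$ gives
$w(r)\le t\Lambda(t)w(tr)$, so
\[
\int_0^{c(\theta)}F(\exp_x(tr\theta))\,w(r)\,dr
\le\Lambda(t)\int_0^{tc(\theta)}F(\exp_x(r\theta))\,w(r)\,dr .
\]
Extend the last integral to $c(\theta)$ and integrate over $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h>0$ be smooth on $M$. By homogeneity, assume $\int h\,dp=1$. Define
\[
A_th(x)=\int h(\gamma_{xy}(t))\,dp(y),\qquad
G(x)=D^2\int_0^1\!\!\int|\nabla h|^2(\gamma_{xy}(u))\,dp(y)\,du .
\]

\emph{A pointwise bound.}
We have $|h(x)-h(\gamma_{xy}(t))|\le D\int_0^t|\nabla h|(\gamma_{xy}(u))\,du$,
so Cauchy--Schwarz gives $(h-A_th)^2\le tG$. Now $A_1h=1$, and $A_th\le t^{-N}$
by Lemma~\ref{lem:contract} and \eqref{eq:Lambda}. Taking $t=1$ and $t=s^{-1/N}$,
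we get
\begin{equation}\label{eq:levels}
(h-1)^2\le G,\qquad (h-s)_+^2\le s^{-1/N}G\quad(s\ge1).
\end{equation}
The function $\phi(z)=z^2\log z^2-z^2+1$ has $\phi(1)=\phi'(1)=0$, $\phi''(1)=4$
and $\phi'''(z)=4/z$. By Taylor's formula, for $z>0$,
\begin{equation}\label{eq:taylor}
\phi(z)=2(z-1)^2+2\int_1^z(z-s)^2\,\frac{ds}s
\le2(z-1)^2+2\int_1^\infty(z-s)_+^2\,\frac{ds}s ,
\end{equation}
because the remainder is negative when $z<1$. Insert \eqref{eq:levels} and use
$\int_1^\infty s^{-1-1/N}ds=N$. At every point of $M$,
\begin{equation}\label{eq:pointwise}
h^2\log h^2-h^2+1\le2(1+N)\,G\le4NG .
\end{equation}

\emph{Integration.}
Apply Lemma~\ref{lem:contract} to $F=|\nabla h|^2$. For $u\ge\frac12$ hold $x$
fixed. For $u\le\frac12$ hold $y$ fixed and use
$\gamma_{xy}(u)=\gamma_{yx}(1-u)$. This gives
\begin{equation}\label{eq:segment}
\iint|\nabla h|^2(\gamma_{xy}(u))\,dp(x)\,dp(y)
\le\Lambda(\max\{u,1-u\})\,\cE_p(h).
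\end{equation}
By \eqref{eq:var} with $c=1$, followed by \eqref{eq:pointwise},
\eqref{eq:segment} and \eqref{eq:Lambda},
\[
\ent_p(h^2)\le4N\int G\,dp
\le8ND^2\,\cE_p(h)\int_{1/2}^1\Lambda(u)\,du
\le8D^2\Lambda(1/2)\,\cE_p(h).
\]
As $\Lambda(1/2)=2^ne^{\beta/2}$, this is the stated bound on $\cls(p)$.

\emph{Adding noise.}
This step is standard (see \cite{WW}), and we include its proof. Let $h$ now be a
test function on $\R^d$ with $\inf h>0$, and set
$H(x)=(\E\,h^2(x+\sigma\xi))^{1/2}$. Cauchy--Schwarz gives
$|\nabla H(x)|^2\le\E|\nabla h|^2(x+\sigma\xi)$. Restriction to $M$ does not
increase the length of a gradient, so $\cE_p(H)\le\cE_{\ps}(h)$. The definition
of entropy and Gross's theorem now give
\[
\ent_{\ps}(h^2)
=\int\ent_{\mathcal N(x,\sigma^2I_d)}(h^2)\,dp(x)+\ent_p(H^2)
\le\big(2\sigma^2+\cls(p)\big)\,\cE_{\ps}(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W}(i)]
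If $KD^2\ge1$, then $2^n\le e^{nKD^2}$ and $aD\le nKD^2$. Also
$BD/2\le B^2D^2+\frac1{16}$. Hence Theorem~\ref{thm:main} gives
$\cls(p)\le8e^{1/16}D^2e^{2nKD^2+B^2D^2}\le W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Here $B=0$ and $a^2\ge n-1\ge1$. Thus $2^{n+3}\le16\cdot2^{a^2}$ and
$D^2\le(aD)^2\le8e^{aD/2}$, so Theorem~\ref{thm:main} gives
\[
\cls(p)\le128\cdot2^{a^2}e^{aD}.
\]
With $C_0=1024e^5$ we have $D_\kappa=8a\log(C_0\kappa/a)$. For $D=D_\kappa$ the
right side is therefore at most $128(2C_0/a)^{8a^2}\kappa^{8a^2}$. For $D=2\pi$
and $\kappa\ge2$ it is at most $128\cdot2^{-7a^2}e^{2\pi a}\kappa^{8a^2}$. In
both cases the coefficient of $\kappa^{8a^2}$ is bounded over $a\ge1$.
\end{proof}

\section{Miscellaneous Proofs}\label{app:misc}

We first verify the two families of examples.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Taking the product with a circle adds a zero eigenvalue to the Ricci tensor and a
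zero component to the score. So $K,B,L$ are unchanged and $-K\le\ric_-\le0$,
which gives the bounds on $\kappa$. Let $x_1$ be a Euclidean coordinate in the
plane of the circle. Then $\var_{\ps}(x_1)=r^2/2+\sigma^2$ and $|\nabla x_1|=1$.
Applying \eqref{eq:poincare} to smooth truncations of $x_1$ gives
$\cls(\ps)\ge r^2+2\sigma^2$.

For the last assertion, replace the round circle by a smooth simple closed curve
of length $2\pi r$ in the unit disc. The intrinsic geometry is the same. If $s$ is
arclength on the curve, then $h=\cos(s/r)$ has $\var_p(h)/\cE_p(h)=r^2$, and
\eqref{eq:test} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose a smooth $1$-periodic function $\psi$ with $\max|\psi'|<1$ that equals
$\frac12-\eta$ near $0$ and vanishes near $\frac12$. Put $k=K/(n-1)$ and
$v=\sqrt k\,\psi$. With $g_0$ a flat metric on the torus $\mathbb T^{n-1}$, let
\[
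M=(\R/2\mathbb Z)\times\mathbb T^{n-1},\qquad
g=ds^2+\delta^2e^{2v(s)}g_0,\qquad p\propto e^{B\psi(s)} .
\]
Then $|\nabla\log p|\le B$, and $\diam M\le1+\eta$ for small $\delta>0$. By
Nash's theorem \cite{Nash}, every closed smooth Riemannian manifold has a smooth
isometric embedding in some $\R^d$; fix one for $M$.

The Ricci eigenvalues of this warped product are $-(n-1)(v''+v'^2)$ and
$-v''-(n-1)v'^2$. Both are at least
$-(n-1)(\sqrt k\max|\psi''|+k\max|\psi'|^2)$, which is at least $-K$ once
$k\ge C_\eta$. In particular $\kappa\le n-1+K$. After enlarging $C_\eta$, a ball
of radius $(\log2)/\sqrt k$ centred on $\{s=\frac12\}$ lies in a flat region, so
$\kappa\ge n-1$.

The coordinate $s$ has density $e^{(a+B)\psi(s)}/Z$ under $p$, where $Z$ is a
normalizing constant. Choose a smooth $h(s)$, depending only on $\psi$, such that
$h(s+1)=-h(s)$, $h=1$ near $0$, and $h'$ is supported in $\{\psi=0\}$. Then $h$
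has mean zero, and
\[
Z\var_p(h)\ge\ell\,e^{(1/2-\eta)(a+B)},\qquad Z\,\cE_p(h)=\int_0^2h'(s)^2\,ds,
\]
where $\ell>0$ is the length of an interval on which $h=1$ and
$\psi=\frac12-\eta$. Now apply \eqref{eq:test}.
\end{proof}

It remains to treat the range $KD^2<1$ of Corollary~\ref{cor:W}. We use a variant
of the main argument that keeps only an initial piece of each geodesic.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{as}, with $N=n+(a+B)D$,
\[
\cls(p)\le\frac{2+2N\log(N+1)}{\lambda^*(p)}+2D^2 .
\]
\end{lemma}

\begin{proof}
Let $h>0$ be smooth with $\int h\,dp=1$, and put $\tau=1/(N+1)\le\frac12$. Define
$G_\tau$ as $G$ was defined, with $u$ restricted to $[0,\tau]$. By
\eqref{eq:segment} and $\Lambda(1-\tau)\le(1+1/N)^N\le e$, we have
$\int G_\tau\,dp\le e\tau D^2\cE_p(h)$. For $s\ge\tau^{-N}$, the proof of
\eqref{eq:levels} gives $(h-s)_+^2\le s^{-1/N}G_\tau$. For $1\le s\le\tau^{-N}$,
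use $(h-s)_+^2\le(h-1)^2$. Then \eqref{eq:taylor} yields
\[
\phi(h)\le\big(2+2N\log(N+1)\big)(h-1)^2+2N\tau\,G_\tau .
\]
Integrate, and note that $2eN\tau^2\le e/2<2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W}(ii)]
Let $\mu$ be the uniform distribution on $M$ and $\lambda=\lambda^*(\mu)$. We
first show $\lambda\ge D^{-2}$ by the classical gradient estimate of Li and Yau
\cite{LY}. Take a mean-zero eigenfunction, $\Delta f=-\lambda f$, with
$\max|f|=1$. Fix $c>\lambda+K$ and let $P=|\nabla f|^2+cf^2$. Suppose
$\nabla f\ne0$ at a maximum point of $P$. There $\nabla P=0$, so $-cf$ is an
eigenvalue of $\nabla^2f$, and Bochner's formula gives
\begin{align*}
0\ge\tfrac12\Delta P
&=|\nabla^2f|^2+\ric(\nabla f,\nabla f)+(c-\lambda)|\nabla f|^2-c\lambda f^2\\
&\ge c(c-\lambda)f^2+(c-\lambda-K)|\nabla f|^2>0,
\end{align*}
a contradiction. Hence $P\le c$ everywhere, so $|\nabla\arcsin f|\le\sqrt c$
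where $|f|<1$. Integrating from a zero of $f$ to a nearest point where $|f|=1$
gives $\pi/2\le D\sqrt c$. Letting $c\downarrow\lambda+K$, we obtain
$\lambda D^2\ge\pi^2/4-KD^2>1$.

For $\mu$ we have $N=n+aD\le2n$, so Lemma~\ref{lem:gap} gives
\[
\cls(\mu)\le\big(4+4n\log(2n+1)\big)D^2\le4(n+1)D^2\log(2n+1).
\]
Since the integrand in \eqref{eq:var} is nonnegative,
$\cls(p)\le(\max p/\min p)\,\cls(\mu)$; this is the perturbation argument of
Holley and Stroock \cite{HS}. Finally,
$\max p/\min p\le e^{BD}\le e^{1/4+B^2D^2}$ and $4e^{1/4}\le2e^4$. Thus
$\cls(p)\le W\log(2n+1)$, and the first inequality of Theorem~\ref{thm:main}
completes the proof.
\end{proof}

\end{document}
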